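# The Cost of Global Decoding under Branching Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Global decoding removes the distortion introduced by top-$k$ and top-$\pi$ decoding, but it is difficult to sample from. We ask how many language model calls it needs. We answer this for every *branching prior*: a distribution over models in which the output at a context may depend arbitrarily on everything seen along that context, while different continuations are conditionally independent. The sampler knows the prior and evaluates contexts in prefix order, and only model calls are counted. Over all such samplers, the best trade-off between expected calls and expected total variation error is given, up to a squared logarithmic factor, by the best *envelope*. An envelope is an upper estimate of each prefix's surviving probability mass, made from that prefix alone. The matching sampler commits to text from left to right. We also derive an explicit criterion. Under a branching prior, polynomially many calls suffice exactly when, with high probability, no prefix of the sample exceeds its forecast probability by more than a polynomial factor.

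## 1 Introduction

Decoding algorithms such as top-$k$ (Fan et al., 2018) and top-$\pi$ (Holtzman et al., 2020) discard unlikely tokens and renormalise what remains, one context at a time. This changes the relative probabilities of the surviving strings. Gareev et al. (2024) isolate this **distortion** by comparing each algorithm with its **global** version, which normalises once over whole strings. They prove that the KL divergence between the two can grow linearly with the maximum length $T$. To draw global samples they run independent Metropolis–Hastings (IMH), with the local decoder as the proposal.

Any such comparison depends on being able to sample from the global distribution. A large divergence is a problem for IMH with a local proposal. However, it says little about particle methods, backtracking, tree search, or methods not yet invented. Worst-case hardness does not tell us which models are the hard ones either. We would like to know what the best possible sampler costs, given what is known about the model beforehand, and which property of the model sets that cost.

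This paper answers both questions when prior knowledge takes the form of a **branching prior**. We assume that, given the model's outputs along a prefix, its behaviour after that prefix is independent of its behaviour elsewhere. We make no assumption of stationarity, bounded memory, mixing or concentration. Our samplers know the prior, and we count only their model calls.

We prove three results. First, every sampler, however adaptive, can be turned into an **envelope**, at the loss of a factor four in cost and in error (Theorem 1). Second, every envelope can be turned back into a sampler, at the loss of a squared logarithm in cost and a factor five in error (Theorem 2). Third, up to a fixed polynomial factor and constant factors in the error, the optimal cost equals the **residual distortion**. This is the largest ratio, along a global sample, between a prefix's probability and its forecast (Theorem 3). Under branching priors, then, only the unforeseeable part of the distortion has to be paid for.

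## 2 Language Modelling

Let $\Sigma$ be a finite alphabet and $\overline\Sigma=\Sigma\cup\{\mathrm{eos}\}$. A **context** is a string $u\in\Sigma^{<T}$. Its children are the strings $ua$ with $a\in\overline\Sigma$. A string is **complete** if it ends in $\mathrm{eos}$ or has length $T$. Contexts and complete strings are the **nodes** of a tree, and $u\preceq v$ means that $u$ is a prefix of $v$.

Calling the language model at a context $u$ returns a **reply** $\omega_u$, with values in a standard Borel space. The reply contains $p_\theta(\cdot\mid u)$. It may also contain other information, such as a hidden state or a verifier's score. Let $\mathcal F_v$ be the $\sigma$-field generated by the replies at the proper prefixes of $v$.

**Definition 1.** A **branching prior** generates the replies from the root downwards. Each $\omega_u$ is drawn, with fresh randomness, from a distribution that may depend arbitrarily on $u$ and on the replies at the proper prefixes of $u$.

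The replies at $u$ and its extensions are **inside** $u$, and all others are **outside** $u$. Given $\mathcal F_u$, the inside and the outside are independent.

One example is an arbitrary known draft model whose logits are perturbed independently at every context. Perturbations may also persist: a reply can announce a topic, a repetition loop or an imminent $\mathrm{eos}$, and so change everything below it.

## 3 Decoding Algorithms

We first define the distributions and the samplers. We then relate samplers to envelopes.

### 3.1 Local and Global Decoding

A pruning rule keeps a set $\mathcal D(u)\subseteq\overline\Sigma$ and assigns weights $\widehat p(a\mid u)=p_\theta(a\mid u)\mathbf 1\{a\in\mathcal D(u)\}$. **Local decoding** $p_\alpha$ normalises these weights in each context. For global decoding, let $\widehat p(v)$ be the product of the weights along $v$, and define

$$Z_v=\sum_{w\succeq v,\ w\text{ complete}}\widehat p(w),\qquad Z=Z_\emptyset,\qquad p_\gamma(v)=\frac{Z_v}{Z}.$$

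On complete strings, $p_\gamma$ is the **global decoding** distribution. We write $\xi$ for a sample from it. Nodes with $\widehat p(v)=0$ are left out of the tree and of all sums.

We need only the following properties. The weights at $u$ are nonnegative and determined by $\omega_u$. They sum to at most one, and the largest is at least $1/V$, for a fixed $V\ge\max(2,|\overline\Sigma|)$. Hence $V^{-T}\le Z\le1$. Top-$k$ and top-$\pi$ satisfy this with $V=|\overline\Sigma|$. So do the global temperature weights $p_\theta(a\mid u)^\beta$ with $\beta\ge1$ (Zhang et al., 2021), taking $V=|\overline\Sigma|^\beta$.

### 3.2 Samplers and Envelopes

**Definition 2.** A **sampler** is a randomised algorithm that knows the prior and calls contexts adaptively, each only after its parent. It returns either a failure symbol or a complete string all of whose proper prefixes it has called. Let $\nu$ be its output distribution given all the replies. Its **error** is $\mathbb E\,\mathrm{TV}(\nu,p_\gamma)$. We write $Q(\varepsilon)$ for the infimum of the expected number of calls over samplers with error at most $\varepsilon$.

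A call corresponds to one decoding step with a key–value cache. The distance is measured on the realised model before averaging, so it is not enough to reproduce the prior's average text.

**Definition 3.** An **envelope** assigns to each context $u$ an $\mathcal F_u$-measurable number $b(u)\in[0,1]$. A context is **violated** if $Z_u>b(u)$. A string is **covered** if none of its prefixes is violated. We define

$$\mathrm{miss}(b)=\mathbb P(\xi\text{ is not covered}),\qquad \mathrm{cost}(b)=\mathbb E\sum_{u\text{ context}}\frac{b(u)}{b(u)+Z}.$$

An envelope sees nothing of other branches and specifies no order of search. It also need not be consistent: its values at the children of $u$ may sum to much more than $b(u)$.

### 3.3 Samplers vs. Envelopes

The next two theorems show that these objects are nearly interchangeable. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Fix a branching prior and $K\ge1$. Suppose a sampler makes $Q$ calls in expectation and satisfies*

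$$\mathbb E\sum_w\big(p_\gamma(w)-K\nu(w)\big)^+\le\varepsilon .$$

*Then there is an envelope with $\mathrm{cost}(b)\le4KQ$ and $\mathrm{miss}(b)\le4\varepsilon$.*

*Proof.* See App. B. ∎

For $K=1$, the hypothesis says that the error is at most $\varepsilon$. The theorem is then a lower bound for all samplers at once.

**Theorem 2.** *Fix a branching prior, $A\ge1$ and $0<\varepsilon\le1/5$. Given an envelope with $\mathrm{cost}(b)\le A$ and $\mathrm{miss}(b)\le\varepsilon$, the sampler of §4 has error at most $5\varepsilon$. Its expected number of calls is at most*

$$C\,A\log^2(TVA/\varepsilon).$$

*Proof.* See App. C. ∎

The overhead depends only logarithmically on the length. If we put a price on error, the two theorems combine into one statement.

**Corollary 1.** *Fix a branching prior and $\lambda\ge1$. Let $\mathrm{Opt}(\lambda)$ be the infimum over samplers of the expected number of calls plus $\lambda$ times the error. Let $W(\lambda)=\inf_b\{\mathrm{cost}(b)+\lambda\,\mathrm{miss}(b)\}$. Then*

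$$\tfrac14W(\lambda)\le\mathrm{Opt}(\lambda)\le C\,W(\lambda)\log^2(TV\lambda).$$

*Proof.* See App. C.4. ∎

**A Note on Prior Work.** Kempton and Burrell (2025) study how distortion affects quality and diversity. Pachet and Roy (2026) prove worst-case hardness results for conditioning autoregressive models. The closest work on average-case cost concerns particular random trees. Following Addario-Berry and Maillard (2020), Ho and Maillard (2022) and Ho (2023) give samplers and hardness results for branching random walks and the continuous random energy model. Lee and Wu (2024) sample the latter in total variation, in polynomial time at high temperature. Those analyses use the specific law of the increments. We know of no earlier characterisation for general history-dependent priors. Our lower bound starts from a familiar observation, which also underlies Weitzman's (1979) search rule: the decision to open a box is independent of its contents.

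## 4 Sampling Strings with Envelopes

We may assume that $b$ is nonincreasing along paths. Replacing $b(u)$ by its minimum over the prefixes of $u$ leaves the covered strings unchanged and does not raise the cost. A complete string inherits its parent's value of $b$.

For $\ell>0$, let $I(\ell)$ be the set of contexts with $b(u)>\ell$. The **frontier** $\Lambda(\ell)$ consists of the first node outside $I(\ell)$ on each path. The sampler uses parameters $m,\rho,B,N,M,i_{\max}$, which are fixed in App. C.

**Finding the scale.** For $i=0,1,\dots,i_{\max}$, call the new contexts in $I(2^{-i})$ and compute

$$F_i=\sum_{v\in\Lambda(2^{-i})}\mathbb E\big[\min(Z_v,b(v))\mid\mathcal F_v\big].$$

Stop at the first $i$ with $F_i\ge m2^{-i}$, and fail if there is none. Set $z=8m2^{-i}$, which estimates $Z$. Put $\ell_j=z\rho^j$ and $\Lambda_0=\{\emptyset\}$, and put $\Lambda_j=\Lambda(\ell_j)$ for $j\ge1$.

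**Trials.** A trial runs on a **window**, which is the subtree from a node $u$ down to a frontier. The window's frontier nodes are its **terminals**. Each node $x$ has a **capacity** $\kappa(x)\in[\ell',\ell]$, nonincreasing along paths.

The trial keeps $u$ with probability $\kappa(u)/\ell$. It calls every kept non-terminal $x$, and keeps each child $y$ of $x$ independently with probability $\kappa(y)/\kappa(x)$. A node $x$ is thus kept with probability $\kappa(x)/\ell$. The trial then accepts at most one kept terminal, choosing $v$ with probability

$$\frac{Z_v/\kappa(v)}{\max(X,B)},\qquad\text{where }X=\sum_{v'\text{ kept terminal}}\frac{Z_{v'}}{\kappa(v')}. \tag{1}$$

**Rounds.** Round $j$ starts at a context $u\in\Lambda_j$. Its window extends to $\Lambda_{j+2}$, and its capacities are the values of $b$ clipped to $[\ell',\ell]=[\ell_{j+2},\ell_j]$. The masses $Z_v$ in (1) are unknown, so the round uses independent draws from their conditional distributions given $\mathcal F_v$. There is one draw per terminal, shared by all trials of the round. The round runs trials until one accepts, up to a limit of $N$. It then **commits** to the accepted terminal's prefix in $\Lambda_{j+1}$.

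```python
def envelope_sampler(b):      # fails instead of exceeding M calls
    z = find_scale(b)
    u = ""
    for j in range(T + 1):
        hi, mid, lo = z*rho**j, z*rho**(j+1), z*rho**(j+2)
        masses = fresh_draws_from_prior()    # drawn when first needed
        v = run_trials(u, b, hi, lo, masses, limit=N)
        if v is None: return FAIL
        u = prefix_on_frontier(v, mid)
        if is_complete(u): return u
    return FAIL
```

*Figure 1: The envelope sampler.*

Two facts keep the overhead small. A trial's overhead is governed by $\log(\ell/\ell')$, however many tokens its window spans. Also, each terminal context is kept so rarely that simulating the terminal masses barely changes the distribution of the committed prefix.

A single window over the whole tree needs no simulated masses. This gives a weaker guarantee that uses neither a prior nor independence.

**Proposition 1.** *Fix any model and any $b\in[0,1]$ computed from the replies at proper prefixes. Suppose the uncovered strings have global probability $d\le1/2$, and let $D=\sum_u b(u)/(b(u)+Z)$. For $0<\eta\le1/2$, one can sample within total variation $d+\eta$ of $p_\gamma$ using $O\big(D\,T\log V\log(2T\log V/\eta)\big)$ expected calls.*

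*Proof.* See App. A. ∎

**A Note on Prior Work.** A* sampling (Maddison et al., 2014) and constrained adaptive rejection sampling (Parys et al., 2026) also use upper bounds, but require them to hold surely. Backtracking walks tolerate constant-factor errors in estimates of $Z_u$, with guarantees quadratic in $T$ and no independence assumption (Sinclair and Jerrum, 1989; Rohatgi et al., 2025). Our $X$ is an inverse-probability estimator on a tree, in the tradition of Knuth (1975). Accepting or rejecting a whole particle system by its total weight appears in Andrieu et al. (2010) and, for language models, in Golowich et al. (2026). Committing after a finite lookahead is used by Lee and Wu (2024), who enumerate the lookahead tree.

## 5 When Is Global Decoding Tractable?

Corollary 1 involves an optimisation over envelopes. If we allow a polynomial factor, it can be replaced by an explicit quantity.

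**Definition 4.** The **forecast** of a context is $f(u)=\mathbb E[p_\gamma(u)\mid\mathcal F_u]$. The **residual distortion** is

$$\Gamma=\max_{u\prec\xi}\frac{p_\gamma(u)}{f(u)},$$

where $u$ ranges over the proper prefixes of $\xi$. We write $\Gamma(\varepsilon)$ for the least $K$ with $\mathbb P(\Gamma>K)\le\varepsilon$.

**Theorem 3.** *Let $J=1+T\log_2V$. For every branching prior and $0<\varepsilon\le1/10$,*

$$Q(\varepsilon)\ge\frac{\varepsilon^3}{48J^3}\,\Gamma(4\varepsilon),\qquad Q(10\varepsilon)\le C\,\mathbb E|\xi|\;\Gamma(\varepsilon)\log^2\!\big(TV\,\Gamma(\varepsilon)/\varepsilon\big).$$

*Proof.* See App. D. ∎

Fix $V$ and take one branching prior for each $T$. Then $Q(\varepsilon)$ is polynomially bounded for every fixed $\varepsilon$ if and only if $\Gamma(\varepsilon)$ is. If $\Gamma(\varepsilon)$ is polylogarithmic for every fixed $\varepsilon$, global decoding needs only polylogarithmically many calls per generated token.

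## 6 Discussion: What Makes Global Decoding Expensive?

First, distortion can greatly overstate the cost. A local prefix probability $p_\alpha(u)$ is $\mathcal F_u$-measurable, and these probabilities sum to at most $T$ over contexts. The probability that some $u\prec\xi$ has $f(u)<\delta p_\alpha(u)/T$ is therefore at most

$$\mathbb E\sum_uf(u)\,\mathbf 1\{f(u)<\delta p_\alpha(u)/T\}\le\delta.$$

Outside this event, $\Gamma\le(T/\delta)\max_{u\prec\xi}p_\gamma(u)/p_\alpha(u)$. There is no reverse inequality: for a fully known model, $\Gamma=1$ however large the distortion.

Second, it matters that the forecast normalises before it averages. A natural alternative is to choose each token in proportion to the mean mass $\mathbb E[Z_{ua}\mid\mathcal F_{ua}]$, in the spirit of future discriminators and twisted particle methods (Yang and Klein, 2021; Zhao et al., 2024). As a proposal, this can be exponentially wasteful.

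To see this, take top-$2$ decoding with $T=3s+1$. Call a context *certain*, a *fork* or *flat* if it is uniform on $1$, $2$ or $16$ tokens other than $\mathrm{eos}$. The root is a fork.

- On the left, a known path of $s$ further forks leads to a context $u^*$. Every context branching off before $u^*$ stays flat to the end. From $u^*$ on there are $s$ flat steps and then $s$ certain steps, so $Z_{u^*}=2^{-4s-1}$.
- On the right, $s$ levels of forks lead to $2^s$ contexts. Each independently stays certain to the end with probability $4^{-s}$, and otherwise stays flat to the end.

With probability at least $1-2^{-s}$, the strings avoiding $u^*$ have total weight at most $2^{-6s}$. Walking to $u^*$ and then decoding locally thus takes $T$ calls and has error at most $2^{1-s}$. The local decoder reaches $u^*$ with probability $2^{-s-1}$. The right branch has mean mass at least $2^{-2s-1}$, so the mean-guided decoder reaches $u^*$ with probability at most $2^{1-2s}$. IMH needs $2^{\Omega(T)}$ iterations with either proposal.

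Lastly, covering the global distribution is nearly as hard as sampling from it. Suppose a method with $Q$ expected calls satisfies $\nu(\xi)\ge p_\gamma(\xi)/K$ with probability $1-\varepsilon$. Under a branching prior, Theorems 1 and 2 give a sampler with error $20\varepsilon$ and about $KQ$ calls, up to logarithms. IMH could make such a correction only if the probabilities $\nu(w)$ were available.

## 7 Conclusion

For branching priors, we determined the optimal trade-off between model calls and error in global decoding, up to a squared logarithm. No adaptive search does much better than a left-to-right sampler guided by the best envelope. Whether polynomially many calls suffice is decided by the residual distortion. This suggests two empirical tasks: learning upper estimates of the surviving mass, and measuring how much of a real model's distortion they foresee.

## Limitations

A trained network shares parameters across contexts. A branching prior therefore describes a sampler's uncertainty, and is not a proven property of networks. Theorems 1–3 all use independence. Without it, one branch could reveal where the mass of another lies, which a sampler can exploit and an envelope cannot.

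We do not charge for finding an envelope or for computing with the prior, and either could be expensive. Theorems 1–3 change the error by constant factors, to which $Q(\varepsilon)$ may be sensitive. We do not know whether the squared logarithm is necessary. Finally, our results concern the cost of global decoding and say nothing about the quality of its text.

## A Definitions and a Lemma on Trials

We use two standard inequalities (see Boucheron et al., 2013).

- **Chernoff.** Let $Y$ be a sum of independent variables in $[0,\ell]$, with mean $F$. Then $\mathbb P(Y\le F/2)\le e^{-F/(8\ell)}$. For $F'\ge F$, we also have $\mathbb P(Y\ge2F')\le e^{-F'/(3\ell)}$.
- **Efron–Stein.** Let $h$ be a bounded function of independent variables, and let $h^{(v)}$ be its value after variable $v$ is resampled. Then $\operatorname{Var}h\le\frac12\sum_v\mathbb E(h-h^{(v)})^2$.

In this appendix the model is fixed. In a window rooted at $u$, call a terminal $v$ **clean** if $Z_x\le\kappa(x)$ whenever $u\preceq x\preceq v$. Let $\sigma$ be the fraction of $Z_u$ carried by clean terminals.

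**Lemma 1.** *Let $0<\eta\le1/2$, $L=\log(\ell/\ell')$ and $B=(L+1)\log(2(L+1)/\eta)$. Run trials with the true masses until one accepts, with a limit of $N\le\infty$ trials.*

1. *The result is within total variation $1-\sigma+\eta+B\ell/(NZ_u)$ of the distribution $v\mapsto Z_v/Z_u$.*
2. *If $\sigma\ge1/2$, each non-terminal $x$ is called at most $4B\kappa(x)/Z_u$ times in expectation.*

*Proof.* Let $Z^\circ_x$ be the mass of the clean terminals extending $x$, so that $Z_x^\circ\le\kappa(x)$. Let $X_x^\circ$ be their contribution to $X$. Put $\beta=1/(L+1)$ and $\mu_x=1/(1+\log(\ell/\kappa(x)))\in[\beta,1]$. We prove by upward induction that

$$\log\mathbb E\big[e^{\beta X^\circ_x}\mid x\text{ kept}\big]\le\mu_xZ^\circ_x/\kappa(x). \tag{2}$$

For a terminal this follows from $\beta\le\mu_x$. For a child $y$ of $x$, set $r=\kappa(y)/\kappa(x)$ and $t=\mu_yZ_y^\circ/\kappa(y)\le\mu_y\le1$. The children contribute independently, and $y$ adds at most $\log(1-r+re^t)$ to the left side of (2). Apply $e^s\le1+s+s^2$, valid for $|s|\le1$, to a centred Bernoulli variable. This gives

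$$\log(1-r+re^t)\le rt+r(1-r)t^2\le rt\big(1+\mu_y\log\tfrac1r\big)\le\frac{rt}{1-\mu_y\log\frac1r}=\frac{\mu_xZ^\circ_y}{\kappa(x)}.$$

The last two steps use $1/\mu_y-\log(1/r)=1/\mu_x>0$. Summing over $y$ proves (2).

Apply the same step to an extra parent of $u$ with capacity $\ell$. Writing $X^\circ=X_u^\circ$, we get $\log\mathbb Ee^{\beta X^\circ}\le Z_u^\circ/\ell=\mathbb EX^\circ\le1$. Hence $\mathbb Ee^{\beta X^\circ}-1\le2\,\mathbb EX^\circ$. For $s\ge0$ we have $(s-B)^+\le\beta^{-1}e^{-\beta B}(e^{\beta s}-1)$, and so $\mathbb E(X^\circ-B)^+\le\eta\,\mathbb EX^\circ$.

Let $q(v)$ be the probability that one trial accepts $v$. Let $q=\sum_vq(v)$ and $q^*=Z_u/(B\ell)$. By (1),

$$q(v)\le q^*\frac{Z_v}{Z_u},\qquad q=\frac{\mathbb E\min(X,B)}B\ge\frac{\mathbb E\min(X^\circ,B)}B\ge(1-\eta)\sigma q^*.$$

The procedure returns $v$ with probability $(q(v)/q)(1-(1-q)^N)$. Both this and $Z_v/Z_u$ are at least $(q(v)/q^*)(1-(1-q)^N)$. Since $q(1-q)^N\le1/N$, these lower bounds sum to at least $(1-\eta)\sigma-1/(Nq^*)$. This proves the first claim.

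For the second claim, the expected number of trials is at most $1/q\le4/q^*$. Each trial keeps $x$ with probability $\kappa(x)/\ell$, independently of earlier trials. ∎

*Proof of Proposition 1.* Make $b$ nonincreasing as in §4. Use the whole tree as one window, with $\ell=1$, $\ell'=V^{-2T}$, $\kappa=\max(b,\ell')$ and $N=\infty$. The terminals are complete strings, whose masses are known once they are reached. Covered strings are clean, so Lemma 1 gives the error bound.

Cache all replies. There are at most $V^T$ contexts and $Z\ge V^{-T}$. The expected number of calls is therefore at most $\sum_u\min(1,4B\kappa(u)/Z)\le4B(2D+1)$. Finally, $D\ge1/2$ because the root is not violated. ∎

## B Proof of the Lower Bound (Theorem 1)

**Lemma 2.** *Fix a branching prior. For each context $u$, let $a(u)\ge0$ be a function of the replies outside $u$. Suppose that*

$$\mathbb P\big(p_\gamma(u)>2a(u)\text{ for some }u\prec\xi\big)\le\delta.$$

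*Then there is an envelope with $\mathrm{cost}(b)\le4\,\mathbb E\sum_ua(u)$ and $\mathrm{miss}(b)\le2\delta$.*

*Proof.* The mass $O_u=Z-Z_u$ is a function of the replies outside $u$. Define

$$\bar a(u)=\mathbb E[a(u)\mid\mathcal F_u],\qquad \psi_u(y)=\mathbb E\Big[\frac y{y+O_u}\,\Big|\,\mathcal F_u\Big].$$

The function $\psi_u$ is continuous and nondecreasing on $(0,1]$. Let $b(u)$ be the largest $y\in(0,1]$ with $\psi_u(y)\le4\bar a(u)$, or $0$ if there is none. This is $\mathcal F_u$-measurable. Since $Z\ge O_u$, the context $u$ contributes at most $4\,\mathbb Ea(u)$ to the cost.

To bound the miss probability, we charge each uncovered string to its *longest* violated prefix. Let $\phi_u$ be the fraction of $Z_u$ charged to $u$, so that $\mathrm{miss}(b)=\sum_u\mathbb E[p_\gamma(u)\phi_u]$. Because we chose the longest prefix, $\phi_u$ is determined by $\mathcal F_u$ and the replies inside $u$.

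If $\phi_u>0$, then $Z_u>b(u)$, and hence $\psi_u(Z_u)>4\bar a(u)$. Using the conditional independence of inside and outside twice,

$$\mathbb E[a(u)\phi_u]=\mathbb E[\bar a(u)\phi_u]\le\tfrac14\mathbb E[\psi_u(Z_u)\phi_u]=\tfrac14\mathbb E[p_\gamma(u)\phi_u].$$

The strings charged to contexts with $p_\gamma(u)>2a(u)$ have expected global probability at most $\delta$. Therefore

$$\mathrm{miss}(b)\le\delta+2\sum_u\mathbb E[a(u)\phi_u]\le\delta+\tfrac12\mathrm{miss}(b).\qquad∎$$

*Proof of Theorem 1.* Let $a(u)$ be $K$ times the probability, given all replies, that the sampler calls $u$. The sampler sees no reply inside $u$ until it calls $u$. So $a(u)$ depends only on the replies outside $u$. Also, $\mathbb E\sum_ua(u)\le KQ$.

Fix the replies. Let $U$ be the set of complete strings having a proper prefix $u$ with $p_\gamma(u)>2a(u)$. Partition $U$ by the shortest such prefix. The sampler must call $u$ before returning an extension of it, so $K\nu(U)\le p_\gamma(U)/2$. It follows that

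$$\mathbb E\,p_\gamma(U)\le2\,\mathbb E\big[p_\gamma(U)-K\nu(U)\big]\le2\varepsilon. \tag{3}$$

Now apply Lemma 2 with $\delta=2\varepsilon$. ∎

## C Proof of the Upper Bound (Theorem 2)

Set

$$R=20A/\varepsilon,\quad n=\lceil C_0TVR/\varepsilon\rceil,\quad m=\lceil16\log n\rceil,\quad \rho=n^{-8},\quad N=n^2,\quad \eta=1/n.$$

Take $B$ from Lemma 1 with $L=16\log n$, so that $B=O(\log^2n)$. Set $M=(8m+128B)R$ and $i_{\max}=\lceil\log_2(4mV^T)\rceil$. For a large absolute constant $C_0$, we have

$$B\le n,\qquad M+1\le n^2,\qquad i_{\max}<n,\qquad 8m\rho^2\le1,\qquad \rho\le1/V.$$

Given the replies, let $d$ be the global probability of the uncovered strings, and let $D=\sum_ub(u)/(b(u)+Z)$. Then $\mathbb Ed\le\varepsilon$ and $\mathbb ED\le A$. We analyse the sampler without its overall limit of $M$ calls, and restore the limit in App. C.4.

Let $\mathcal G(\ell)$ be generated by the set $I(\ell)$ and the replies on it. An event $\{I(\ell)=I\}$ depends only on the replies on $I$. So, given $\mathcal G(\ell)$, the masses $Z_v$ for $v\in\Lambda(\ell)$ are independent, and each has its conditional distribution given $\mathcal F_v$.

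### C.1 The Scale

Let $Y_i=\sum_{v\in\Lambda(2^{-i})}\min(Z_v,b(v))$. Then $(1-d)Z\le Y_i\le Z$.

Given $\mathcal G(2^{-i})$, the variable $Y_i$ has mean $F_i$. Contexts contribute independent terms in $[0,2^{-i}]$. Complete strings contribute a constant, which we may split into pieces of at most that size.

Call the replies **regular** if $D\le R/2$ and, for all $i\le i_{\max}$,

$$F_i\ge m2^{-i}\ \Rightarrow\ Y_i>F_i/2,\qquad\quad F_i<m2^{-i}\ \Rightarrow\ Y_i<2m2^{-i}.$$

By the Markov and Chernoff inequalities, regularity fails with probability at most $\varepsilon/10+ne^{-m/8}\le\varepsilon/10+1/n$. Call the replies **good** if they are regular and $d\le1/2$.

Assume the replies are good. If the scale search does not stop at $i$, then $Z\le2Y_i<4m2^{-i}$. It must therefore stop by $i_{\max}$. It does not stop at $0$, because $F_0\le1$. At the stopping index $i$, we thus have $m2^{-i}/2<Z<8m2^{-i}$. Writing $S=\sum_u\min(1,b(u)/z)$, we obtain

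$$Z\le z\le16Z,\qquad S\le2D\le R,\qquad|\Lambda_j|\le VR\rho^{-j}\quad(j\ge0). \tag{4}$$

The last bound holds because each context in $I(\ell_j)$ contributes at least $\rho^j$ to $S$ and has at most $V$ children. In the same way, the scale search makes $|I(z/8m)|\le8mS$ calls.

### C.2 Rounds with True Masses

An **ideal round** is a round that uses the true masses in (1). Fix good replies, and let $\xi_j$ be the prefix of $\xi$ in $\Lambda_j$. This sequence is a Markov chain with transition probabilities $Z_{u'}/Z_u$.

Call a node **safe** if uncovered strings carry at most half of its mass. A safe node has no violated prefix. Partitioning strings by their shortest unsafe prefix shows that $\xi$ has an unsafe prefix with probability at most $2d$.

A safe context $u\in\Lambda_j$ has $Z_u\le\ell_j$. For $j=0$ this is (4), and otherwise $Z_u\le b(u)\le\ell_j$. In the window of $u$, every terminal without a violated prefix is therefore clean. In particular, the clean fraction $\sigma_j(u)$ is at least $1/2$.

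A non-terminal $x$ in round $j$ has capacity $\min(b(x),z)\in(\ell_{j+2},\ell_j]$. Each context can thus be a non-terminal for at most two values of $j$.

Suppose $\xi_j$ is a safe context and the terminal $\xi_{j+2}$ is not clean. Then the shortest violated prefix of $\xi$ lies strictly below $\xi_j$ in this window, so its parent is a non-terminal in round $j$. For a given $\xi$, this happens for at most two values of $j$. Hence

$$\sum_j\ \sum_{u\in\Lambda_j\text{ safe context}}p_\gamma(u)\big(1-\sigma_j(u)\big)\le2d.$$

Whenever $\xi_j$ is a safe context and $j\le T$, couple an ideal round started there with the step to $\xi_{j+1}$, so that they agree as often as possible. By Lemma 1 and (4), the probability that some such round does not commit to $\xi_{j+1}$ is at most

$$2d+\sum_{j=0}^T\Big(\eta+\frac{|\Lambda_j|B\ell_j}{NZ}\Big)\le2d+(T+1)\frac{1+16VR}n. \tag{5}$$

By the second part of Lemma 1, the expected total number of calls in these rounds is at most

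$$2\cdot4B\sum_{x\text{ context}}\frac{\min(b(x),z)}Z\le128BS\le256BD. \tag{6}$$

Finally, if $\xi_{T+1}$ is a safe context, then $\widehat p(\xi)\le\ell_{T+1}$. There are at most $V^T$ complete strings, so this has probability at most $16V^T\rho^{T+1}\le16\rho$.

### C.3 Rounds with Simulated Masses

The **outcome** of a round is the pair formed by its committed node and its number of calls. If the round accepts nothing or makes more than $M$ calls, its outcome is $\bot$. Given the replies, let $P_{j,u}$ and $\bar P_{j,u}$ be the outcome distributions of the ideal and the actual round from a context $u\in\Lambda_j$.

**Lemma 3.** *Let $\Delta=\sum_{j=0}^T\rho^j\sum_{u\in\Lambda_j\text{ context}}\mathrm{TV}(P_{j,u},\bar P_{j,u})$. Then $\mathbb E[\Delta\,\mathbf 1_{\mathrm{good}}]\le(T+1)VR/n$.*

*Proof.* Fix $j$ and a value $i$ of the stopping index. This fixes all the levels $\ell_k$. Put $\mathcal G=\mathcal G(\ell_{j+2})$.

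Let $H_i$ be the event that the scale search stops at $i$ and that $\Lambda_{j+1}$ and $\Lambda_{j+2}$ satisfy the size bounds in (4). Since $\ell_{j+2}\le8m\rho^22^{-i}\le2^{-i}$, we have $H_i\in\mathcal G$. We work on $H_i$, conditionally on $\mathcal G$.

The windows and their capacities are now fixed. Each $P_{j,u}$ is a function of the independent masses at the terminal contexts extending $u$. The actual round uses an independent copy of these masses, so $\bar P_{j,u}=\mathbb E[P_{j,u}\mid\mathcal G]$.

A terminal context $v$ has capacity $\ell_{j+2}$. The probability that any of $N$ trials keeps it is thus at most $\tau=N\rho^2$, whatever the masses are. If it is never kept, its mass is never used. Resampling $Z_v$ therefore changes $P_{j,u}$ by at most $\tau$ in total variation, and so by at most $2\tau^2$ in squared Euclidean norm. Applying Efron–Stein to each outcome $o$ and summing gives

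$$\sum_u\sum_o\operatorname{Var}\big(P_{j,u}(o)\mid\mathcal G\big)\le|\Lambda_{j+2}|\,\tau^2.$$

A committed node determines $u$. So at most $(M+1)|\Lambda_{j+1}|$ pairs $(u,o)$ with $o\ne\bot$ are possible. Total variation is at most the sum of absolute differences over outcomes other than $\bot$. By Cauchy–Schwarz,

$$\rho^j\,\mathbb E\Big[\sum_u\mathrm{TV}(P_{j,u},\bar P_{j,u})\,\Big|\,\mathcal G\Big]\le\rho^j\tau\sqrt{(M+1)|\Lambda_{j+1}||\Lambda_{j+2}|}\le VRN\sqrt{(M+1)\rho}\le\frac{VR}n.$$

The events $H_i$ are disjoint, and their union contains the good event. Summing over $i$ and then over $j$ proves the lemma. ∎

### C.4 Combining the Bounds

*Proof of Theorem 2.* For good replies, build the coupling of App. C.2 one round at a time. Couple each ideal round with an actual round from the same context, so that their outcomes agree as often as possible. A safe context $u\in\Lambda_j$ has $p_\gamma(u)\le16\rho^j$. The probability that some pair of outcomes differs is therefore at most $16\Delta$. The sampler uses these actual rounds until the first disagreement or unsafe node, and continues independently afterwards.

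Call the run **successful** if all of the following hold:

- the replies are good;
- every $\xi_j$ is safe, and $\xi_{T+1}$ is complete;
- all the couplings agree;
- the ideal rounds make at most $128BR$ calls in total.

A successful run makes at most $M$ calls and returns $\xi$.

By (6) and Markov's inequality, the last condition fails on good replies with probability at most $256BA/(128BR)=\varepsilon/10$. Unsafe prefixes and the first term of (5) together contribute $4d$. This term also accounts for replies with $d>1/2$. Adding the other terms, a run is unsuccessful with probability at most

$$4\varepsilon+\frac{2\varepsilon}{10}+\frac1n+16\rho+(T+1)\frac{1+32VR}n\ \le\ 4.2\,\varepsilon+\frac{83\,TVR}n\ \le\ 5\varepsilon.$$

This bounds the error.

By (4) and (6), successful runs contribute at most $(16m+256B)A$ to the expected number of calls. Unsuccessful runs contribute at most $5\varepsilon M=100(8m+128B)A$. Both are $O(A\log^2n)$, and $\log n=O(\log(TVA/\varepsilon))$. ∎

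*Proof of Corollary 1.* The lower bound is Theorem 1 with $K=1$. For the upper bound, take any envelope and let $W=\mathrm{cost}(b)+\lambda\,\mathrm{miss}(b)$. The root is either violated or contributes at least $1/2$ to the sum defining the cost. Hence $W\ge1/2$.

If $W>\lambda/10$, the sampler that always fails has objective $\lambda<10W$. Otherwise, apply Theorem 2 with $A=2W$ and $\varepsilon=2W/\lambda$. The resulting objective is $O(W\log^2(TV\lambda))$. ∎

## D Proof of the Tractability Criterion (Theorem 3)

### D.1 The Upper Bound

Apply Lemma 2 with $a(u)=\Gamma(\varepsilon)f(u)/2$ and $\delta=\varepsilon$. Since $\mathbb E\sum_uf(u)=\mathbb E|\xi|$, this gives an envelope with miss probability at most $2\varepsilon$ and cost at most $2\Gamma(\varepsilon)\mathbb E|\xi|$. The root shows that $\Gamma\ge1$, and we have $1\le\mathbb E|\xi|\le T$. Theorem 2 now gives the claim.

### D.2 A Lemma on Side Branches

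The difficulty in the lower bound is that $p_\gamma(u)$ can exceed its forecast because the mass *outside* $u$ is unexpectedly small. A sampler might discover this cheaply. The next lemma shows that the effect is limited along $\xi$.

For $z>0$, define

$$g(v)=\mathbb E\big[e^{-Z_v/z}\mid\mathcal F_v\big],\qquad G_z(v)=\mathbb E\big[e^{-(Z-Z_v)/z}\mid\mathcal F_v\big].$$

By the branching property, $G_z(v)$ is the product of $g$ over the siblings of all nonempty prefixes of $v$. In particular, $G_z$ is nonincreasing along paths.

**Lemma 4.** *For every branching prior and $z>0$,* $\ \mathbb E\big[(Z/z)\,e^{-Z/z}\,G_z(\xi)^{-1/2}\big]\le1$.

*Proof.* For a node $x$, let

$$\Psi_x=e^{-Z_x/z}\sum_{w\succeq x,\ w\text{ complete}}\frac{\widehat p(w)}z\Big(\frac{G_z(x)}{G_z(w)}\Big)^{1/2}.$$

The expectation in the lemma is $\mathbb E\Psi_\emptyset$. We show by upward induction that $\mathbb E[\Psi_x\mid\mathcal F_x]\le1-g(x)$. For a complete string, this is the inequality $se^{-s}\le1-e^{-s}$.

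For a context $x$ with children $y$, we have

$$\Psi_x=\sum_y\Psi_y\prod_{y'\ne y}e^{-Z_{y'}/z}\,g(y')^{-1/2}.$$

Given $\mathcal F_x$ and $\omega_x$, the children's subtrees are independent. Write $g(y)=e^{-r_y}$ and $r=\sum_yr_y$. Since $\sinh$ is superadditive on $[0,\infty)$,

$$\mathbb E[\Psi_x\mid\mathcal F_x,\omega_x]\le\sum_y(1-e^{-r_y})\,e^{-(r-r_y)/2}=2e^{-r/2}\sum_y\sinh\frac{r_y}2\le1-e^{-r}.$$

Averaging over $\omega_x$ completes the induction, because $\mathbb E[e^{-r}\mid\mathcal F_x]=g(x)$. ∎

### D.3 The Lower Bound

Take a sampler with error at most $\varepsilon$ and $Q$ expected calls. Let $a(u)$ be the probability that it calls $u$, given the replies, and let $\bar a(u)=\mathbb E[a(u)\mid\mathcal F_u]$. We set aside two events.

First, by (3), some $u\prec\xi$ has $p_\gamma(u)>2a(u)$ with probability at most $2\varepsilon$.

Second, consider the at most $J$ scales $z=2^{-i}$ with $0\le i\le T\log_2V$. Exactly one of the events $E_z=\{z/2<Z\le z\}$ occurs. On $E_z$ we have $(Z/z)e^{-Z/z}\ge1/4$. Put $\vartheta=(\varepsilon/(4J))^2$. Lemma 4 and Markov's inequality give

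$$\sum_z\mathbb P\big(E_z,\ G_z(\xi)<\vartheta\big)\le4J\sqrt\vartheta=\varepsilon.$$

Suppose that neither event occurs and that $\Gamma>K$. Then, for the scale $z$ of $Z$, some $u\prec\xi$ satisfies

$$a(u)>Kf(u)/2\qquad\text{and}\qquad G_z(u)\ge\vartheta. \tag{7}$$

Fix $u$ and $z$, and put $h(u)=\mathbb E[(Z_u/z)e^{-Z_u/z}\mid\mathcal F_u]$. We always have $1/Z\ge(e/z)e^{-Z/z}$. Conditional independence therefore gives $f(u)\ge e\,h(u)G_z(u)$.

On $E_z$, we also have $p_\gamma(u)\le4(Z_u/z)e^{-Z_u/z}$. Given $\mathcal F_u$, this upper bound is independent of $a(u)$. By the conditional Markov inequality,

$$\mathbb P\big(E_z,\ u\prec\xi,\ (7)\text{ holds}\big)\le\mathbb E\Big[\mathbf 1\{G_z(u)\ge\vartheta\}\;4h(u)\,\frac{2\bar a(u)}{Kf(u)}\Big]\le\frac{3\,\mathbb Ea(u)}{K\vartheta}.$$

Summing over $u$ and $z$, we obtain

$$\mathbb P(\Gamma>K)\le3\varepsilon+\frac{48J^3Q}{K\varepsilon^2}.$$

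The choice $K=48(J/\varepsilon)^3Q$ shows that $\Gamma(4\varepsilon)\le48(J/\varepsilon)^3Q$. Taking the infimum over samplers completes the proof. ∎
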